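# Accuracy Prevents Robustness Beyond Linear Filters and Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al Makdah, Katewa and Pasqualetti proved a strict trade-off between estimation error and sensitivity to measurement noise for constant-gain linear filters of stable systems. We extend it to causal, locally Lipschitz estimators, to all detectable and stabilizable linear systems, and to i.i.d. noises of finite variance whose densities are positive and locally Lipschitz on a connected open set and zero elsewhere. Sensitivity is measured by the mean squared Jacobian, which equals the original metric on linear estimators. For Gaussian noise we determine the whole Pareto frontier. We also treat eigenvalues on the unit circle, a case that was left open. If the largest Jordan block on the circle has size $k$, the least sensitivity of a state estimator with error $\delta\to\infty$ approaches its infimum at the exact rate $\delta^{-1/(2k-1)}$. The leading constant is explicit and depends on the noise only through the process covariance. The results carry over to output-feedback control with quadratic cost.

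## I. Introduction

Learned components now sit inside many feedback loops, and their accuracy is known to conflict with their robustness in several learning problems [2]. Al Makdah, Katewa and Pasqualetti [1] found such a conflict in state estimation. For a stable linear system with Gaussian noise, they computed the least sensitive constant-gain filter with a prescribed error, and showed that its sensitivity strictly decreases as the allowed error grows.

The applications behind that result lie outside its hypotheses. Learned estimators are nonlinear, perception errors are not Gaussian, and vehicle models contain integrators. In this paper we remove these three restrictions together.

**Related work.** In [1], unstable systems without unit-circle eigenvalues are covered by a remark, unit-circle eigenvalues are left open, and non-Gaussian noise and feedback are studied numerically. The later works [3], [4] bound the nominal loss of adversarially robust linear filters and controllers in terms of Gramians. The works [5], [6] prove optimality of linear or affine policies in distributionally robust control. These papers use worst-case measures of robustness and do not give the frontier studied here.

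The mean squared Jacobian is the penalty that Bishop [7] associated with training under input noise. It serves as a sensitivity in [8], [9], and [9] derives optimal variance–sensitivity trade-offs for unbiased estimation of a static parameter. Our Gaussian result uses a Cramér–Rao argument in the spirit of [9], [10]. That argument is not tight for non-Gaussian noise. For a slowly varying scalar state and no sensitivity constraint, Banerjee and Gurvich [11] tighten it by batching the process noise, assuming a finite restricted Poincaré constant. We instead use approximate Stein kernels (see [12] for exact ones), which require only two moments.

Filtering–control duality, the reflection of unstable poles and Butterworth patterns are classical [13]; see [14] for another duality for nonlinear filters. Related limits imposed by unstable poles appear in control over Gaussian channels [15], [16].

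**Paper contributions.** For locally Lipschitz estimators, the Jacobian sensitivity, and noise laws that are regular in the sense of Section II, we prove the following.

1. The trade-off is strict up to an explicit error level, which may be infinite (Theorem III.5).
2. For Gaussian noise, constant-gain filters attain the entire frontier (Theorem III.6). Together with Theorem III.5, this contains the optimal gains and the trade-off of [1].
3. With unit-circle eigenvalues, the frontier obeys a power law with an explicit constant (Theorem III.7). Here the measurement noise needs no regularity.
4. The closed-loop frontier is a translate of an estimation frontier (Theorem IV.1). This proves two numerical observations of [1]. We show that a third does not hold in general.

**Paper's organization.** Section II formulates the problem. Sections III and IV treat estimation and control, and Section V concludes.

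**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $|a|_W^2=a^*Wa$, and $\rho(\cdot)$ for the spectral radius. The norm $\|\cdot\|$ is that of $\ell^2$ or $L^2$, with normalized measure on the unit circle. The Jacobian of $f$ is $\nabla f$, and $a\sim b$ means $a/b\to1$.

## II. Problem setup and preliminary notions

Consider the system
$$x(t+1)=Ax(t)+Gw(t),\qquad y(t)=Cx(t)+v(t),\qquad t\ge0, \tag{1}$$
with $x(t)\in\mathbb R^n$. The sequences $w$ and $v$ are i.i.d. with zero mean and covariances $I$ and $R>0$. The initial state has finite second moment, and $x(0),w,v$ are independent. Let $Q=GG^\top$. Throughout, $(A,C)$ is detectable and $(A,G)$ is stabilizable.

A noise is *regular* if it has a density that is positive and locally Lipschitz on a connected open set $O$ and zero outside $O$. Examples are log-concave densities, finite mixtures of nondegenerate Gaussians, and Student laws with finite variance.

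We estimate $Hx(t)$ for a given matrix $H$; in [1], $H=I$. An *estimator* $f$ is a sequence of locally Lipschitz maps $f_t$ of $(y(0),\dots,y(t))$, each almost surely differentiable at the data. The last condition is automatic if $v$ has a density. The error and the sensitivity of $f$ are
$$\mathcal P(f)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|Hx(t)-f_t|^2,\qquad \mathcal S(f)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|\nabla f_t|^2 .$$
We study the frontier
$$\mathcal S^*(\delta)=\inf\{\mathcal S(f):\mathcal P(f)\le\delta\}, \tag{2}$$
and call $\delta$ *feasible* if $\mathcal S^*(\delta)<\infty$.

**Remark 1 (Comparison with the metric of [1]).** If $f_t$ is linear, replacing $R$ by $R+\varepsilon I$ raises its error by exactly $\varepsilon|\nabla f_t|^2$. So on linear estimators $\mathcal S$ is the metric $\operatorname{Tr}(d\mathcal P/dR)$ of [1].

That derivative is unsuitable for nonlinear estimators, because a small deliberate error can cancel it. Let $x(0),w,v$ be centered Gaussian. Let $\nu$ stack the last $r$ innovations of the steady-state Kalman filter, whitened under the nominal law. Add to the Kalman estimate a fixed vector of length $a$, multiplied by $e^{-|\nu|^2/2}$. Under $R+\varepsilon I$, the steady-state covariance of $\nu$ is $I+\varepsilon\Xi$, where $\operatorname{Tr}\Xi=r\xi$ and $\xi>0$ does not depend on $r$. The added term is even in the noise, so it is uncorrelated with the filter's error. It therefore raises $\mathcal P$ by
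$$\eta(\varepsilon)=a^2\det(3I+2\varepsilon\Xi)^{-1/2},\qquad\text{with}\qquad\eta'(0)=-r\xi\,\eta(0)/3 .$$
Thus $\operatorname{Tr}(d\mathcal P/dR)$ can be made zero at a nominal cost $O(1/r)$. The metric $\mathcal S$ allows no such cancellation. □

We identify a gain $K$ with the estimator $H\hat x(t)$, where
$$\hat x(t)=(I-KC)A\hat x(t-1)+Ky(t),\qquad \hat x(-1)=0 .$$
For $\gamma\ge0$, let $K_\gamma$ be the steady-state Kalman gain for the covariances $Q$ and $R+\gamma I$. It is continuous in $\gamma$ [17]. The gain $K_0$ is the nominal Kalman gain, and $K_{1/\lambda}$ is the gain $K^*(\lambda)$ of [1].

We work with one row $c^\top$ of $H$ at a time, and $\sum_c$ denotes the sum over rows. To a sequence $d=(d_j)_{j\ge0}$ we associate
$$c_0=c,\qquad g_j=c_j-C^\top d_j,\qquad c_{j+1}=A^\top g_j. \tag{3}$$
The linear estimate $\sum_{j\le t}d_j^\top y(t-j)$ of $c^\top x(t)$ has error
$$g_t^\top x(0)+\sum_{j<t}g_j^\top Gw(t-1-j)-\sum_{j\le t}d_j^\top v(t-j). \tag{4}$$
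By Kalman's duality [13], the minimum
$$\overline{\mathcal V}_c(\gamma)=\min_d\sum_{j\ge0}\big(|G^\top g_j|^2+|d_j|_{R+\gamma I}^2\big) \tag{5}$$
is attained by the impulse response of the filter $K_\gamma$. Hence $\overline{\mathcal V}(\gamma):=\sum_c\overline{\mathcal V}_c(\gamma)=\mathcal P(K_\gamma)+\gamma\mathcal S(K_\gamma)$. The nonlinear counterpart of (5) is
$$\mathcal V_c(\gamma)=\liminf_{t\to\infty}\ \inf_{f_t}\ \mathbb E\big[(c^\top x(t)-f_t)^2+\gamma|\nabla f_t|^2\big]\le\overline{\mathcal V}_c(\gamma).$$
With $\mathcal V=\sum_c\mathcal V_c$, every estimator satisfies $\mathcal P+\gamma\mathcal S\ge\mathcal V(\gamma)$. Therefore
$$\mathcal S^*(\delta)\ge(\mathcal V(\gamma)-\delta)/\gamma\qquad\text{for all }\gamma>0. \tag{6}$$

## III. Accuracy vs robustness trade-off in nonlinear estimation algorithms

We first describe the robust end of the frontier. Let the columns of $U$ be a real basis of the invariant subspace of $A$ for the eigenvalues outside the closed unit disc, with $AU=UA_u$. By detectability,
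$$\Gamma=\sum_{j\ge1}(CUA_u^{-j})^\top CUA_u^{-j}>0 .$$
Set $X=U\Gamma^{-1}U^\top$, with $X=0$ if $\rho(A)\le1$, and
$$N=I+CXC^\top,\quad K_\infty=XC^\top N^{-1},\quad B_\infty=I-K_\infty C,\quad S_\infty=B_\infty X .$$
Define $\mathcal S_{\min}=\operatorname{Tr}(HS_\infty H^\top)$ and
$$\delta_{\max}=\sum_{j\ge0}\Big(|H(B_\infty A)^jB_\infty G|^2+|H(B_\infty A)^jK_\infty R^{1/2}|^2\Big)\in[0,\infty].$$
For stable $A$, $\mathcal S_{\min}=0$ and $\delta_{\max}$ is the error of the zero gain.

**Lemma III.1 (Removal of the unstable modes).** *Let $F=(AB_\infty)^\top$, $D=C^\top N^{-1/2}$ and $b=B_\infty^\top c$. The invertible substitution $h_j=N^{1/2}(d_j-K_\infty^\top c_j)$ turns (3) into*
$$g_0=b-Dh_0,\qquad g_j=Fg_{j-1}-Dh_j, \tag{7}$$
*and*
$$\sum_{i\le j}|d_i|^2+|g_j|_X^2=|c|_{S_\infty}^2+\sum_{i\le j}|h_i|^2. \tag{8}$$
*The pair $(F,D)$ is stabilizable, $\rho(F)\le1$, and $F$ has the same Jordan blocks on the unit circle as $A$. For $|\zeta|=1$, $G^\top$ is injective on $\ker(F-\zeta I)$.*

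*Proof.* Substitution gives (7). Since $\Gamma+U^\top C^\top CU=A_u^\top\Gamma A_u$, the matrix inversion lemma gives $B_\infty U=U(A_u^\top\Gamma A_u)^{-1}\Gamma$. Hence
$$AS_\infty A^\top=X,\qquad AB_\infty U=U\Gamma^{-1}A_u^{-\top}\Gamma .$$
Completing the square yields $|d_j|^2+|g_j|_X^2=|c_j|_{S_\infty}^2+|h_j|^2$. Since $|c_{j+1}|^2_{S_\infty}=|g_j|_X^2$, this telescopes to (8).

The matrix $AB_\infty$ is stable on $\operatorname{Im}U$, and it induces the same map as $A$ on the quotient by $\operatorname{Im}U$. This proves the spectral claims. It also shows that $F\xi=\zeta\xi$ with $|\zeta|=1$ forces $U^\top\xi=0$, so that $A^\top\xi=\zeta\xi$. Injectivity of $G^\top$ now follows from stabilizability of $(A,G)$. Finally, $(F,D)$ is feedback equivalent to the stabilizable pair $(A^\top,C^\top)$. ∎

The choice $h=0$ gives the impulse response of $K_\infty$. Writing $(g^\circ,d^\circ)$ for this solution, we have
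$$\delta_{\max}=\sum_c\sum_j\big(|G^\top g_j^\circ|^2+|d_j^\circ|_R^2\big).$$

The gradient of a nonlinear estimator acts as a random sequence $d$ in (3). To make this precise, let $x(0),w_0,w_1,\dots,v_0,v_1,\dots$ be independent, with the laws in (1). A *local variable* is a bounded measurable function of finitely many of them. For a regular density $p$, a *test field* is a Lipschitz vector field $\varphi$ with compact support in $O$. We put $\nabla^*\varphi=-\operatorname{div}(p\varphi)/p$, which is bounded and has mean zero.

**Lemma III.2 (Steady-state limit).** *Let $w$ be regular and $\gamma>0$. There exist a random variable $e$ and a random sequence $d$ such that, with $g$ and $h$ defined pathwise as above:*

*(i) $\mathbb Ee^2+\gamma\,\mathbb E\|d\|^2\le\mathcal V_c(\gamma)$.*

*(ii) For every $j$, every test field $\varphi$, and every local variable $Z$ not involving $w_j$,*
$$\mathbb E[eZ\,\nabla^*\varphi(w_j)]=\mathbb E[Z\,\varphi(w_j)^\top G^\top g_j]. \tag{9}$$
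*If $v$ is regular, the same holds with $(v_j,-d_j)$ in place of $(w_j,G^\top g_j)$.*

*(iii) $\|d\|^2=|c|_{S_\infty}^2+\|h\|^2$ almost surely. Consequently,*
$$\mathbb Ee^2+\gamma\,\mathbb E\|h\|^2\le\mathcal V_c(\gamma)-\gamma|c|^2_{S_\infty}. \tag{10}$$

*Proof. Construction:* Choose times $t\to\infty$ and maps $f_t$ whose costs tend to $\mathcal V_c(\gamma)$. For each such $t$, realize the noise as $w(t-1-j)=w_j$ and $v(t-j)=v_j$. Let $e=c^\top x(t)-f_t$. Let $d_j$ be the gradient of $f_t$ in $y(t-j)$ for $j\le t$, and zero for $j>t$.

By the chain rule, for $j<t$ the gradients of $e$ in $w_j$ and $v_j$ are almost surely $G^\top g_j$ and $-d_j$. Since $e$ is locally Lipschitz, integration by parts in that variable gives (ii) for $j<t$. The pairs $(e,d)$ are bounded in $L^2\times L^2(\ell^2)$, so a subsequence converges weakly. The limit satisfies (i) by lower semicontinuity. It satisfies (ii) because $g_j$ is a continuous affine function of $d$.

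*Unstable modes:* By (8), it suffices to show that $U^\top g_j\to0$ almost surely. The variables
$$Y_j=(A_u^\top)^{-j}U^\top g_j=U^\top c-\sum_{i\le j}(A_u^\top)^{-i}U^\top C^\top d_i$$
converge almost surely and in $L^2$ to some $Y$. Take a Lipschitz function $\chi$ with compact support in $O$ and $\mathbb E\chi(w_0)=1$, and put $\chi_j=\prod_{i=0}^{n-1}\chi(w_{j+i})$. The $\chi_j$ are uniformly bounded and eventually independent of any given local variable. Hence $\chi_j\to1$ weakly in $L^2$.

Fix a local variable $Z$ and $0\le i<n$. For large $j$, apply (9) at index $j+i$, with $\varphi$ equal to $\chi$ times a coordinate vector and the other factors of $\chi_j$ absorbed in $Z$. This shows that $\mathbb E[Z\chi_jG^\top g_{j+i}]$ is bounded in $j$. By (3), $g_{j+i}-(A^\top)^ig_j$ is bounded in $L^2$. Therefore $(A^iG)^\top\mathbb E[Z\chi_jg_j]$ is bounded in $j$.

Stabilizability gives $\operatorname{Im}U\subseteq\operatorname{Im}[G,\dots,A^{n-1}G]$, so $U^\top\mathbb E[Z\chi_jg_j]$ is bounded as well. Since $(A_u^\top)^{-j}\to0$,
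$$\mathbb E[ZY]=\lim_j\mathbb E[Z\chi_jY_j]=0 .$$
Local variables are dense in $L^2$, so $Y=0$. It follows that $U^\top g_j=\sum_{i>j}(A_u^\top)^{j-i}U^\top C^\top d_i$. This tends to zero because $d\in\ell^2$ almost surely. ∎

The next bound involves the noise covariances, where the Cramér–Rao bound has inverse Fisher informations.

**Lemma III.3 (Lower bound on the error).** *Let $w$ be regular and $\varepsilon\in(0,1)$. There are bounded matrix functions $\tau,\tau'$, depending only on $\varepsilon$ and the noise laws, with $\mathbb E\tau(w_0)=I$ and $\mathbb E\tau'(v_0)=I$, such that the pairs of Lemma III.2 satisfy*
$$\mathbb Ee^2\ge(1-\varepsilon)\sum_{j\ge0}\Big(\big|\mathbb E[\tau(w_j)^\top G^\top g_j]\big|^2+\big|\mathbb E[\tau'(v_j)^\top d_j]\big|_R^2\Big). \tag{11}$$
*The second term is omitted if $v$ is not regular. If both noises are Gaussian, (11) holds with $\varepsilon=0$, $\tau=I$ and $\tau'=I$.*

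*Proof.* Let $\xi$ have a regular density $p$, zero mean and covariance $\Sigma$. Suppose $\psi\in L^2(p)$ is orthogonal to every $\nabla^*\varphi$. Taking $\varphi=\varphi_0/p$, with $\varphi_0$ smooth and compactly supported in $O$, shows that $\psi$ has zero distributional gradient on $O$. Since $O$ is connected, $\psi$ is constant. So the functions $\nabla^*\varphi$ are dense among the mean-zero functions in $L^2(p)$.

We can thus choose a matrix $\tau_0$ whose columns are test fields and for which $r_0=\nabla^*\tau_0$, taken column by column, is arbitrarily close to $\xi$ in $L^2$. Integration by parts gives $\mathbb E\tau_0=\mathbb E[\xi r_0^\top]$, which is close to $\Sigma$. Put $\tau=\tau_0(\mathbb E\tau_0)^{-1}$ and $r=\nabla^*\tau$. Then $\mathbb E\tau=I$, and $J=\mathbb E[rr^\top]$ is close to $\Sigma^{-1}$. In particular, we may assume $J^{-1}\ge(1-\varepsilon)\Sigma$.

Apply this to $w$, and to $v$ if it is regular, marking the latter objects with primes. The vectors $r(w_j)$ and $r'(v_j)$ are centered and independent. Bessel's inequality gives
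$$\mathbb Ee^2\ge\sum_j\Big(|\mathbb E[e\,r(w_j)]|^2_{J^{-1}}+|\mathbb E[e\,r'(v_j)]|^2_{J'^{-1}}\Big),$$
and Lemma III.2(ii) turns this into (11). For Gaussian laws, a cutoff extends (9) to constant fields. Then $\tau=I$ gives $r=\Sigma^{-1}\xi$ and $J^{-1}=\Sigma$. ∎

Suppose now that the set $\Omega$ of unit-circle eigenvalues of $A$ is nonempty, and let $k$ be the largest size of their Jordan blocks. For $\zeta\in\Omega$, let $\Pi_\zeta$ be the spectral projector of $F$, and set
$$E_\zeta=(F/\zeta-I)^{k-1}\Pi_\zeta,\qquad M_\zeta=G^\top E_\zeta D=\sum_i\sigma_i\alpha_i\mu_i^* .$$
The last sum is a singular value decomposition with all $\sigma_i>0$, and its dependence on $\zeta$ is suppressed. Since $E_\zeta(F-\zeta I)=0$ and $(F,D)$ is stabilizable, $\operatorname{Im}E_\zeta D=\operatorname{Im}E_\zeta$. We can therefore write $G^\top E_\zeta b=\sum_i\theta_i\alpha_i$ and define
$$\kappa_c=\frac1{\sin(\pi/2k)}\sum_{\zeta\in\Omega}\sum_i\sigma_i^{1/k-2}|\theta_i|^2,\qquad\kappa=\sum_c\kappa_c. \tag{12}$$
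This constant does not involve $R$, and it depends on $G$ only through $Q$.

**Lemma III.4 (Cost of the unit-circle modes).** *Let $w$ be regular and $\Omega\neq\emptyset$. As $\gamma\to\infty$, both $\mathcal V(\gamma)$ and $\overline{\mathcal V}(\gamma)$ equal*
$$\gamma\mathcal S_{\min}+(\kappa+o(1))\,\gamma^{1-1/(2k)} .$$

*Proof.* Fix a row $c^\top$ and put $\ell=\gamma^{1/(2k)}$. Since $\mathcal V_c\le\overline{\mathcal V}_c$, we bound $\overline{\mathcal V}_c$ from above and $\mathcal V_c$ from below.

*A scalar problem:* Let $\beta_l$ be the Butterworth polynomial of degree $l$. It is monic, its roots lie in the open left half-plane, and $|\beta_l(\mathrm i\nu)|^2=1+\nu^{2l}$. Under the conditions $\eta(0)=\dots=\eta^{(k-2)}(0)=0$ and $\eta^{(k-1)}(0)=\theta$,
$$\min\int_0^\infty\big(|\eta|^2+\sigma^{-2}|\eta^{(k)}|^2\big)=\frac{\sigma^{1/k-2}|\theta|^2}{\sin(\pi/2k)}. \tag{13}$$
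Indeed, scaling reduces this to $\sigma=\theta=1$. That is the regulator problem for a chain of integrators, whose optimal closed-loop polynomial is $\beta_k$ [13]. The optimal gain is the last row of the Riccati solution. So the minimum is the coefficient of $s^{k-1}$ in $\beta_k(s)$, which is $1/\sin(\pi/2k)$. The minimizer has Laplace transform $1/\beta_k$. With $\phi_l(s)=1-s^l/\beta_l(s)$, Parseval's identity gives
$$\frac1{2\pi}\int_{\mathbb R}\big(|\beta_k(\mathrm i\nu)|^{-2}+|\phi_k(\mathrm i\nu)|^2\big)\,d\nu=\frac1{\sin(\pi/2k)}. \tag{14}$$

*Upper bound, slow solutions:* A *solution for* $a\in\mathbb C^n$ is a pair $(\hat g,\hat h)$, analytic near the closed unit disc, with
$$(I-zF)\hat g+D\hat h=a .$$
Its Taylor coefficients satisfy (7) with $a$ in place of $b$. Its *cost* is $\|G^\top\hat g\|^2+\gamma\|\hat h\|^2$. Solutions can be added, and the square root of the cost is a seminorm. Every $a$ has a solution: with $F-D\Psi$ stable, take $\hat g=(I-z(F-D\Psi))^{-1}a$ and $\hat h=z\Psi\hat g$.

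Suppose $(F-\zeta I)^la=0$ with $\zeta\in\Omega$ and $l\ge1$, and fix a solution $(\hat g,\hat h)$ for $a$. For $\omega>0$ put $s=(1-\zeta z)/\omega$, so that $\operatorname{Re}s\ge0$ on the disc. Then
$$\hat h_\omega=\phi_l(s)\hat h,\qquad\hat g_\omega=\phi_l(s)\hat g+\sum_{i<l}\frac{s^{l-1-i}}{\omega^{i+1}\beta_l(s)}\,z^i(F-\zeta I)^ia$$
is again a solution for $a$, because $I-zF$ maps the last sum to $(1-\phi_l(s))a$.

On the circle write $z=\zeta^{-1}e^{-\mathrm i\omega\nu}$ with $|\nu|\le\pi/\omega$. Then $|s|\ge2|\nu|/\pi$, and $s\to\mathrm i\nu$ as $\omega\to0$. The functions $\phi_l(s)$ and $s^{l-1-i}/\beta_l(s)$ are $O(1/(1+|s|))$. Dominated convergence gives, in $L^2$,
$$\hat h_\omega=\phi_l(s)\hat h(1/\zeta)+o(\omega^{1/2}),\qquad\hat g_\omega=\frac{(F/\zeta-I)^{l-1}a}{\omega^l\beta_l(s)}+o(\omega^{1/2-l}). \tag{15}$$
It also shows that $\omega^{-1/2}\phi_l(s)$ and $\omega^{-1/2}/\beta_l(s)$ are bounded in $L^2$, and tend to zero in $L^2$ outside each neighborhood of $1/\zeta$.

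*Upper bound, splitting $b$:* Put $m_i=\theta_i\mu_i/\sigma_i$ and $a_{\zeta,i}=\Pi_\zeta Dm_i$, so that $G^\top E_\zeta a_{\zeta,i}=\theta_i\alpha_i$. Write
$$b=b_s+\sum_{\zeta\in\Omega}\Big(a_\zeta+\sum_ia_{\zeta,i}\Big),$$
with $b_s$ in the stable subspace of $F$ and $a_\zeta\in\operatorname{Im}\Pi_\zeta$.

The vector $b_s$ has a solution with $\hat h=0$ and cost $O(1)$. Next, $G^\top E_\zeta a_\zeta=0$, so $E_\zeta a_\zeta=0$ by Lemma III.1. If $k=1$, this means $a_\zeta=0$. If $k>1$, use (15) with $l=k-1$ and $\omega=\gamma^{-1/(2l)}$. The resulting cost is $O(\gamma^{1-1/(2l)})=o(\ell^{2k-1})$.

For $a_{\zeta,i}$, we first find a solution with $\hat h(1/\zeta)=m_i$. Choose $\xi$ with $(I-F/\zeta)\xi=-(I-\Pi_\zeta)Dm_i$. Then
$$(I-zF)\xi+Dm_i=a_{\zeta,i}+(1/\zeta-z)F\xi .$$
So it suffices to subtract from $(\xi,m_i)$ a solution for $F\xi$ multiplied by $1/\zeta-z$. Now use (15) with $l=k$ and $\omega=\sigma_i^{1/k}/\ell$. Since $\gamma|m_i|^2=|\theta_i|^2\omega^{-2k}$, identity (14) shows that the cost is
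$$\Big(\frac{\sigma_i^{1/k-2}|\theta_i|^2}{\sin(\pi/2k)}+o(1)\Big)\ell^{2k-1}.$$

When these solutions are added, the cross terms in the cost are $o(\ell^{2k-1})$. For equal $\zeta$, this follows from orthogonality of the singular vectors. For distinct $\zeta$, the leading terms in (15) concentrate at distinct points. We obtain a solution for $b$ of cost $(\kappa_c+o(1))\ell^{2k-1}$, and taking real parts of its coefficients does not increase the cost. Since $g_j\to0$, (8) gives $\|d\|^2=|c|^2_{S_\infty}+\|h\|^2=O(1)$. Substitution in (5) yields
$$\overline{\mathcal V}_c(\gamma)\le\gamma|c|^2_{S_\infty}+(\kappa_c+o(1))\ell^{2k-1}.$$

*Lower bound, removing the noise law:* Take the pairs of Lemma III.2 along any sequence $\gamma\to\infty$. By (10) and the upper bound, $\mathbb E\|h\|^2=O(1/\ell)$. Let $\bar g=\mathbb Eg$ and $\bar h=\mathbb Eh$. Fix $T$ and $\varepsilon$; implied constants may depend on them. We have
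$$g_j=F^jb-\sum_{i\le j}F^{j-i}Dh_i,\qquad F^j=\frac{j^{k-1}}{(k-1)!}\sum_{\zeta\in\Omega}\zeta^jE_\zeta+o(j^{k-1}). \tag{16}$$
By Cauchy–Schwarz, $|\bar g_j|=O(\ell^{k-1})$ for $j<T\ell$.

Write $\mathbb E[\tau(w_j)^\top G^\top g_j]=G^\top\bar g_j+\Delta_j$, and let $\psi$ range over the entries of $\tau-I$. These have mean zero, so the term $F^jb$ does not contribute to $\Delta_j$. Cauchy–Schwarz in (16) gives
$$\sum_{j<T\ell}|\Delta_j|^2\le O(\ell^{2k-1})\sum_\psi\sum_i\sum_j|\mathbb E[\psi(w_j)h_i]|^2\le O(\ell^{2k-1})\,\mathbb E\|h\|^2=O(\ell^{2k-2}).$$
The second step is Bessel's inequality for the orthogonal family $(\psi(w_j))_j$. Hence (11) implies
$$\mathbb Ee^2\ge(1-\varepsilon)\sum_{j<T\ell}|G^\top\bar g_j|^2-o(\ell^{2k-1}). \tag{17}$$

*Lower bound, scaling limit:* The functions $q_\ell(t)=\ell\,\bar h_{\lfloor t\ell\rfloor}$ satisfy $\|q_\ell\|^2=\ell\|\bar h\|^2=O(1)$. Along a subsequence, which does not depend on $T$ or $\varepsilon$, each $\zeta^{-\lfloor t\ell\rfloor}q_\ell$ converges weakly in $L^2(0,\infty)$ to some $u_\zeta$. For distinct $\zeta,\zeta'\in\Omega$ and integrable $\varphi$,
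$$\int_0^\infty(\zeta/\zeta')^{\lfloor t\ell\rfloor}\varphi(t)\,dt\to0, \tag{18}$$
as one checks first on indicators of intervals. Expanding $\|q_\ell-\sum_\zeta\zeta^{\lfloor t\ell\rfloor}u_\zeta\|^2\ge0$ therefore gives
$$\liminf\ell\|\bar h\|^2\ge\sum_\zeta\|u_\zeta\|^2. \tag{19}$$

Define
$$\eta_\zeta(t)=\frac{t^{k-1}}{(k-1)!}G^\top E_\zeta b-\int_0^t\frac{(t-r)^{k-1}}{(k-1)!}M_\zeta u_\zeta(r)\,dr .$$
The remainder in the expansion of $F^j$ has $\ell^2$ norm $o(\ell^{k-1/2})$ over $j\le T\ell$. It thus contributes $o(\ell^{k-1})$ to the convolution with $\bar h$. By (16) and weak convergence,
$$\ell^{1-k}G^\top\bar g_{\lfloor t\ell\rfloor}-\sum_\zeta\zeta^{\lfloor t\ell\rfloor}\eta_\zeta(t)\to0$$
pointwise and boundedly on $(0,T)$. By (18), $\ell^{1-2k}\sum_{j<T\ell}|G^\top\bar g_j|^2$ tends to $\sum_\zeta\int_0^T|\eta_\zeta|^2$.

Combine this with (10), (17), (19) and $\mathbb E\|h\|^2\ge\|\bar h\|^2$. Letting $T\to\infty$ and $\varepsilon\to0$, we get along the subsequence
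$$\liminf\ell^{1-2k}\big(\mathcal V_c(\gamma)-\gamma|c|^2_{S_\infty}\big)\ge\sum_\zeta\big(\|\eta_\zeta\|^2+\|u_\zeta\|^2\big).$$
The scalar function $\alpha_i^*\eta_\zeta$ has the initial data of (13) with $\theta=\theta_i$, and its $k$th derivative is $-\sigma_i\mu_i^*u_\zeta$. By (13) and orthonormality of the singular vectors, the right side is at least $\kappa_c$. Since the original sequence was arbitrary, the lower bound follows. Summing over the rows completes the proof. ∎

We can now prove the main results.

**Theorem III.5 (Strict trade-off).** *Let $w$ be regular. Then $\mathcal S^*$ is convex and nonincreasing, tends to $\mathcal S_{\min}$ as $\delta\to\infty$, and equals $\mathcal S_{\min}$ for $\delta\ge\delta_{\max}$. If, in addition, $v$ is regular or $\rho(A)\le1$, then $\mathcal S^*$ is strictly decreasing on the feasible levels $\delta\le\delta_{\max}$.*

*Proof.* The functionals $\mathcal P$ and $\mathcal S$ are convex, so $\mathcal S^*$ is convex and nonincreasing. By (10), $\mathcal V(\gamma)\ge\gamma\mathcal S_{\min}$. Letting $\gamma\to\infty$ in (6) gives $\mathcal S^*\ge\mathcal S_{\min}$.

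*The robust end:* Suppose $\delta_{\max}<\infty$, so that $G^\top g^\circ$ and $d^\circ$ are square summable. Choose $\Phi$ with $A+G\Phi$ stable. The recursion
$$g_j^\circ=(A+G\Phi)^\top g^\circ_{j-1}-\Phi^\top G^\top g^\circ_{j-1}-C^\top d^\circ_j$$
shows that $g^\circ_j\to0$. By (4) and (8), $\mathcal P(K_\infty)=\delta_{\max}$ and $\mathcal S(K_\infty)=\mathcal S_{\min}$. Thus $\mathcal S^*(\delta)=\mathcal S_{\min}$ for $\delta\ge\delta_{\max}$.

If $\Omega=\emptyset$, then $F$ is stable, $\delta_{\max}<\infty$, and $\overline{\mathcal V}(\gamma)\le\delta_{\max}+\gamma\mathcal S_{\min}$. Otherwise Lemma III.4 applies. In both cases,
$$\mathcal S(K_\gamma)\le\overline{\mathcal V}(\gamma)/\gamma\to\mathcal S_{\min}, \tag{20}$$
and hence $\mathcal S^*(\delta)\to\mathcal S_{\min}$.

*Strictness:* We claim that
$$\liminf_{\gamma\to\infty}\big(\mathcal V(\gamma)-\gamma\mathcal S_{\min}\big)\ge\delta_{\max}.$$
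Fix a row, and take any sequence $\gamma\to\infty$ along which the right side of (10) stays bounded. Then $\mathbb E\|h\|^2\to0$, so $g_j\to g_j^\circ$ and $d_j\to d_j^\circ$ in $L^2$ for every $j$. Fatou's lemma in (11) gives
$$\liminf\mathbb Ee^2\ge(1-\varepsilon)\sum_j\big(|G^\top g_j^\circ|^2+|d_j^\circ|_R^2\big).$$
If $\rho(A)\le1$, then $d^\circ=0$, so regularity of $v$ is not needed here. Letting $\varepsilon\to0$ and summing (10) over the rows proves the claim.

By the claim and (6), $\mathcal S^*(\delta)>\mathcal S_{\min}$ for every $\delta<\delta_{\max}$. Suppose $\mathcal S^*$ took the same finite value at $\delta_1<\delta_2\le\delta_{\max}$. By convexity and monotonicity it would be constant on $[\delta_1,\infty)$. Then $\mathcal S^*(\delta_1)=\mathcal S_{\min}$, a contradiction. ∎

**Theorem III.6 (Solution of problem (2) for Gaussian noise).** *Let $w$ and $v$ be Gaussian. The feasible levels are $\delta\ge\mathcal P(K_0)$. For each $\delta\in[\mathcal P(K_0),\delta_{\max})$ there is $\gamma\ge0$ with $\mathcal P(K_\gamma)=\delta$, and the filter $K_\gamma$ solves (2). For $\delta\ge\delta_{\max}$, the filter $K_\infty$ solves (2).*

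*Proof.* Let $\gamma>0$. The means $\mathbb Eg$ and $\mathbb Ed$ satisfy (3). The Gaussian case of (11), Lemma III.2(i) and Jensen's inequality therefore give $\mathcal V_c(\gamma)\ge\overline{\mathcal V}_c(\gamma)$. So (6) becomes
$$\mathcal S^*(\delta)\ge\mathcal S(K_\gamma)+\big(\mathcal P(K_\gamma)-\delta\big)/\gamma .$$
This proves optimality of $K_\gamma$ at $\delta=\mathcal P(K_\gamma)$. Since $\mathcal P(K_\gamma)\ge\mathcal P(K_0)$, letting $\gamma\to0$ proves optimality of $K_0$ and infeasibility of smaller levels.

If $\delta<\delta_{\max}$, then $\mathcal S^*(\delta)>\mathcal S_{\min}$, so (20) forces $\mathcal P(K_\gamma)>\delta$ for large $\gamma$. Continuity gives the required $\gamma$. The last statement was proved in Theorem III.5. ∎

**Theorem III.7 (Sharp trade-off with unit-circle eigenvalues).** *Let $w$ be regular, and let the largest Jordan block of $A$ on the unit circle have size $k\ge1$. With $\kappa$ as in (12),*
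$$\lim_{\delta\to\infty}\ \delta\,\big(\mathcal S^*(\delta)-\mathcal S_{\min}\big)^{2k-1}=(2k-1)^{2k-1}\Big(\frac{\kappa}{2k}\Big)^{2k}. \tag{21}$$
*We have $\kappa>0$ if $H$ has full column rank, and also if $\rho(A)=1$ and $(A,H)$ is detectable. If $\kappa>0$, then $\delta_{\max}=\infty$ and the filters $K_\gamma$ attain (21) as $\gamma\to\infty$.*

*Proof.* Put $a=1/(2k)$, $s_\gamma=\mathcal S(K_\gamma)-\mathcal S_{\min}\ge0$ and
$$\mathcal W(\gamma)=\overline{\mathcal V}(\gamma)-\gamma\mathcal S_{\min}=\mathcal P(K_\gamma)+\gamma s_\gamma .$$
By Lemma III.4, $\mathcal W(\gamma)=(\kappa+o(1))\gamma^{1-a}$.

Let $\kappa>0$. Minimality in (5) gives $\mathcal W(\gamma')\le\mathcal W(\gamma)+(\gamma'-\gamma)s_\gamma$. Take $\gamma'=(1\pm\varepsilon)\gamma$, let $\gamma\to\infty$, and then let $\varepsilon\to0$. This yields
$$s_\gamma\sim(1-a)\kappa\gamma^{-a},\qquad\mathcal P(K_\gamma)\sim a\kappa\gamma^{1-a}.$$
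By continuity, every large $\delta$ equals $\mathcal P(K_\gamma)$ for some $\gamma$, and $\gamma\to\infty$ with $\delta$. For this $\gamma$, (6) and Lemma III.4 give
$$s_\gamma\ge\mathcal S^*(\delta)-\mathcal S_{\min}\ge\frac{\mathcal V(\gamma)-\gamma\mathcal S_{\min}-\delta}{\gamma}\sim(1-a)\kappa\gamma^{-a}.$$
The limit in (21) is therefore $a(1-a)^{2k-1}\kappa^{2k}$, as claimed. Theorem III.5 then forces $\delta_{\max}=\infty$.

If $\kappa=0$, define $\gamma$ by $\delta=\varepsilon\gamma^{1-a}$. For large $\delta$ we have $\mathcal W(\gamma)\le\delta$, so $\mathcal P(K_\gamma)\le\delta$ and $s_\gamma\le\varepsilon\gamma^{-a}$. The product in (21) is then at most $\varepsilon^{2k}$, and $\varepsilon>0$ is arbitrary.

Finally, $G^\top$ is injective on $\operatorname{Im}E_\zeta$. So $\kappa>0$ exactly when $HB_\infty E_\zeta^\top\ne0$ for some $\zeta$. Some $E_\zeta$ is nonzero and $\det B_\infty=1/\det N\neq0$, which settles the case of full column rank. If $\rho(A)=1$, then $B_\infty=I$, and the nonzero columns of $E_\zeta^\top$ are eigenvectors of $A$ for $\zeta$. Detectability of $(A,H)$ gives $HE_\zeta^\top\ne0$. ∎

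Under non-Gaussian noise, nonlinear filters can be more accurate than the Kalman filter [11]. Theorem III.7 shows that, when $\kappa>0$, this advantage disappears to leading order at the robust end of the frontier.

**Remark 2 (Regularity cannot be dropped).** Let $A=0$ and $G=C=H=1$. Let $w=\pm1$ with equal probabilities, and let $v$ be uniform on $[-1/2,1/2]$. Clipping $2y(t)$ to $[-1,1]$ gives zero error and zero sensitivity, although $\delta_{\max}=1$. This system has no trade-off. □

**Example 1 (Random walk and vehicle model).** Let $w$ be regular and $H=I$. For $A=C=1$ and $Q=q$, we have $k=1$ and $\kappa=\sqrt q$. Hence $\delta\,\mathcal S^*(\delta)\to q/4$.

The vehicle of [1] consists of two double integrators with sampling time $T_s$, position measurements, and $Q=qI_4$. Here $\mathcal S_{\min}=0$, $k=2$, and $M_1$ has the double singular value $\sqrt q\,T_s$. Thus $\kappa=2\sqrt2\,(qT_s^2)^{1/4}$ and
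$$\delta\,\mathcal S^*(\delta)^3\to\tfrac{27}{4}\,qT_s^2 .$$
Asymptotically, halving the sensitivity multiplies the least attainable error by eight. This holds for every measurement noise allowed in (1). □

## IV. Accuracy versus robustness trade-off in output-feedback control

Add an input term $Bu(t)$ to the dynamics (1), with $(A,B)$ stabilizable. A *controller* chooses $u(t)$ as a locally Lipschitz, almost surely differentiable function of $y(0),\dots,y(t)$. For weights $W_x,W_u>0$, let $z(t)=(W_x^{1/2}x(t),W_u^{1/2}u(t))$ and
$$\mathcal J=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|z(t)|^2,\qquad\mathcal S_{\mathcal J}=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E|\nabla_vz(t)|^2 .$$
Here $\nabla_v$ is the closed-loop Jacobian in $v(0),\dots,v(t)$. For stabilizing linear controllers, $\mathcal S_{\mathcal J}$ is the metric $\operatorname{Tr}(\partial\mathcal J/\partial R)$ of [1]. Let $\mathcal S^*_{\mathcal J}(\delta)$ be its infimum over all controllers with $\mathcal J\le\delta$.

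Let $\Theta$ be the stabilizing solution of the regulator Riccati equation for $(A,B,W_x,W_u)$. Put $\Lambda=W_u+B^\top\Theta B$, and let $L=\Lambda^{-1}B^\top\Theta A$ be the regulator gain.

**Theorem IV.1 (Closed-loop frontier).** *With $H=\Lambda^{1/2}L$,*
$$\mathcal S_{\mathcal J}^*\big(\operatorname{Tr}(\Theta Q)+\delta\big)=\mathcal S^*(\delta).$$
*Hence Theorems III.5–III.7 describe the closed-loop frontier under their respective hypotheses, and $\kappa>0$ if $\rho(A)=1$. For Gaussian noise, the frontier is attained by*
$$u(t)=-L\hat x(t),\qquad\hat x(t)=(I-K_\gamma C)(A-BL)\hat x(t-1)+K_\gamma y(t), \tag{22}$$
*with $\gamma\in[0,\infty]$ as in Theorem III.6.*

*Proof.* We use purified outputs [18]. Write $x=x^0+x^u$, where $x^0$ solves (1) and $x^u$ is the response to the input from zero initial state. Then $y^0=y-Cx^u$ is the output of (1). Since $x^u(t)$ depends only on earlier inputs, induction on $t$ shows that
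$$f_t=-\Lambda^{1/2}\big(u(t)+Lx^u(t)\big)$$
defines a bijection between controllers acting on $y$ and estimators acting on $y^0$. Under this bijection, $Hx^0(t)-f_t=\Lambda^{1/2}(u(t)+Lx(t))$.

The Riccati equation gives
$$|x|^2_{W_x}+|u|^2_{W_u}+|Ax+Bu|_\Theta^2-|x|^2_\Theta=|u+Lx|_\Lambda^2 .$$
If $\mathcal J$ or $\mathcal P(f)$ is finite, all states and inputs have finite second moments, and summation yields
$$\sum_{t<T}\mathbb E|z(t)|^2+\mathbb E|x(T)|_\Theta^2=\mathbb E|x(0)|_\Theta^2+T\operatorname{Tr}(\Theta Q)+\sum_{t<T}\mathbb E|Hx^0(t)-f_t|^2. \tag{23}$$
Thus $\mathcal J\le\operatorname{Tr}(\Theta Q)+\mathcal P(f)$.

Conversely, let $\mathcal J<\infty$ and fix $\varepsilon\in(0,1)$. Since $W_x>0$, for every large $T$ there is $T'\in[T,(1+\varepsilon)T]$ with $\mathbb E|x(T')|^2=O(1/\varepsilon)$. Applying (23) at $T'$ gives $\mathcal P(f)\le(1+\varepsilon)(\mathcal J-\operatorname{Tr}(\Theta Q))$. Hence $\mathcal J=\operatorname{Tr}(\Theta Q)+\mathcal P(f)$.

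The Jacobians $\nabla_vx$ and $\nabla_vu$ obey the same dynamics, with zero initial state and no noise. Moreover, $\Lambda^{1/2}\nabla_v(u+Lx)=-\nabla f_t$. The same argument therefore gives $\mathcal S_{\mathcal J}=\mathcal S(f)$, which proves the identity between the frontiers.

The pair $(A,H)$ is detectable because $A-BL$ is stable. Finally, the bijection maps the filter $K_\gamma$ to (22). ∎

For Gaussian noise, Theorem IV.1 proves two numerical observations of [1]: nothing is lost by fixing the regulator gain, and the best estimator gain is the open-loop one. Both hold even against nonlinear controllers.

**Remark 3 (Fixing the Kalman gain).** In the example of [1], the frontier also appeared to be reached by keeping $K_0$ and tuning the feedback gain. This fails in general. Take Gaussian noise and $A=B=C=G=1$. With gains $(K,L')$, the controller (22) has transfer function
$$-\frac{KL'}{1-(1-K)(1-L')z^{-1}} .$$
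Suppose $(K_0,L')$ attains the same point of the frontier as $(K_\gamma,L)$, with $0<\gamma<\infty$. Since (5) is strictly convex in $d$, the two transfer functions coincide, and so $\{K_0,L'\}=\{K_\gamma,L\}$. Because $K_\gamma<K_0$, this requires the coincidence $L=K_0$. □

## V. Conclusion and future work

With sensitivity measured by the mean squared Jacobian, the trade-off of [1] holds for locally Lipschitz estimators and controllers, for unstable and marginally stable plants, and for regular non-Gaussian noise. We obtained the whole frontier for Gaussian noise. For regular noise we obtained its robust endpoint and, with unit-circle eigenvalues, its leading asymptotics.

Several questions remain open. These include the exact non-Gaussian frontier at intermediate error levels, the decay rate for targets $H$ with $\kappa=0$, and the extension to nonlinear dynamics and sensors.

## References

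[1] A. A. Al Makdah, V. Katewa, and F. Pasqualetti. Accuracy prevents robustness in perception-based control. *American Control Conference*, 2020. arXiv:1910.00119.

[2] D. Tsipras, S. Santurkar, L. Engstrom, A. Turner, and A. Madry. Robustness may be at odds with accuracy. *ICLR*, 2019.

[3] T. T. C. K. Zhang, B. D. Lee, H. Hassani, and N. Matni. Adversarial tradeoffs in robust state estimation. arXiv:2111.08864.

[4] B. D. Lee, T. T. C. K. Zhang, H. Hassani, and N. Matni. Performance-robustness tradeoffs in adversarially robust control and estimation. arXiv:2305.16415.

[5] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn. Distributionally robust linear quadratic control. *NeurIPS*, 2023.

[6] J. Nylöf, D. Kuhn, J. Lygeros, and G. Ferrari-Trecate. Optimality of affine policies in distributionally robust linear-quadratic control with temporally correlated noise. arXiv:2609.27653.

[7] C. M. Bishop. Training with noise is equivalent to Tikhonov regularization. *Neural Computation*, 7, 1995.

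[8] N. García Trillos, A. Q. Jaffe, and B. Sen. Wasserstein–Cramér–Rao theory of unbiased estimation. Preprint, 2025.

[9] A. Q. Jaffe, C. Yang, N. García Trillos, and B. Sen. Optimal tradeoffs between variance and sensitivity, via Hellinger–Kantorovich geometry. arXiv:2610.35858.

[10] P. Tichavský, C. H. Muravchik, and A. Nehorai. Posterior Cramér–Rao bounds for discrete-time nonlinear filtering. *IEEE Trans. Signal Processing*, 46, 1998.

[11] I. Banerjee and I. Gurvich. Goggin's corrected Kalman filter: Guarantees and filtering regimes. arXiv:2502.14053.

[12] T. A. Courtade, M. Fathi, and A. Pananjady. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 55, 2019.

[13] H. Kwakernaak and R. Sivan. *Linear Optimal Control Systems*. Wiley, 1972.

[14] J. W. Kim and P. G. Mehta. Duality for nonlinear filtering II: Optimal control. arXiv:2208.06587.

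[15] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg. Feedback stabilization over signal-to-noise ratio constrained channels. *IEEE Trans. Automatic Control*, 52, 2007.

[16] J. S. Freudenberg, R. H. Middleton, and V. Solo. Stabilization and disturbance attenuation over a Gaussian communication channel. *IEEE Trans. Automatic Control*, 55, 2010.

[17] P. Lancaster and L. Rodman. *Algebraic Riccati Equations*. Oxford University Press, 1995.

[18] A. Ben-Tal, S. Boyd, and A. Nemirovski. Extending scope of robust optimization: Comprehensive robust counterparts of uncertain problems. *Mathematical Programming*, 107, 2006.
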